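# Quadratic Growth and Tilt Stability Beyond Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a lower semicontinuous function on $\mathbb R^n$, we characterize the point–subgradient pairs at which quadratic growth implies tilt stability under every $C^2$ perturbation. For twice epi-differentiable functions, this property forces the second subderivative to be a quadratic form on a subspace plus at most one one-sided square. For the support function of a convex set with interior, composed with a $C^2$ submersion, it holds exactly when the multiplier is an interior point or lies on a $C^{1,1}$ part of the boundary. For semi-algebraic functions it fails only on a set of pairs of dimension at most $n-2$, and this bound is sharp.

**Key words:** variational analysis, tilt stability, quadratic growth, partial smoothness, nondegeneracy, second subderivative, semi-algebraic

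## 1 Introduction

Second-order sufficient conditions serve two purposes in optimization. They certify that a function grows quadratically away from a point, and in good cases they guarantee "tilt stability" [16]: the minimizer responds in a single-valued, Lipschitz way to linear perturbations. For $C^2$ functions the two conclusions coincide. In general the second is stronger, because it amounts to growth that is uniform over all nearby tilted problems [5]. It is therefore useful to know when growth at one point is enough.

Lewis and Zhang [12, Thm. 6.3] proved that it is enough for prox-regular functions that are $C^2$-partly smooth [11], provided the critical point is "nondegenerate", meaning that zero is a relative interior point of the subdifferential. Hang and Sarabi extended the equivalence to prox-regular, subdifferentially continuous functions that are strictly twice epi-differentiable [6, 7]. In both settings the second subderivative is a quadratic form on a subspace. This rules out even a single active inequality constraint with zero multiplier.

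For semi-algebraic functions, the equivalence is known for all tilts outside a set of codimension one [1, 4]. A one-parameter family of problems, however, meets degenerate points when its active manifold changes. General results that apply at such points ask for more than growth, for example a strong second-order condition [13, 19] or metric regularity of the subdifferential [14]. Nonlinear programming suggests that less should suffice. There, under linear independence, one vanishing multiplier is known to do no harm, and generic one-parameter families have been classified [8].

We call a pair $(\bar x,\bar v)$, with $\bar v$ a proximal subgradient of a lower semicontinuous function $f$ at $\bar x$, *growth-determined* if quadratic growth of $f+h$ at $\bar x$ implies tilt stability for every $C^2$ function $h$ with $\nabla h(\bar x)=-\bar v$. The theorems of [12, 6] give sufficient conditions for this property. We begin with a simple necessary and sufficient condition, which assumes neither partial smoothness, prox-regularity nor nondegeneracy (Theorem 3.2). From it we derive three results.

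First, if $f$ is twice epi-differentiable at a growth-determined pair, its second subderivative is a quadratic form on a subspace plus at most one one-sided square (Theorem 3.4). Second, for support functions of convex sets with interior, composed with $C^2$ submersions, we determine exactly how far nondegeneracy can be relaxed: the multiplier may lie on the boundary precisely where that boundary is $C^{1,1}$ (Theorem 4.2). Third, for every lower semicontinuous semi-algebraic or definable function on $\mathbb R^n$, the pairs that are not growth-determined form a set of dimension at most $n-2$ (Theorem 5.2). Codimension one thus improves to codimension two, which is optimal. As a result, after almost any fixed tilt of a definable one-parameter family, growth and tilt stability are equivalent at *every* value of the parameter (Corollary 6.2).

## 2 Definitions and second-order tests

Our terminology is that of [17]. Throughout, $f:\mathbb R^n\to(-\infty,+\infty]$ is lower semicontinuous and finite at $\bar x$. We write $B_\delta(x)$ for a closed ball, $\delta_S$ for an indicator function, and $s_+=\max\{s,0\}$. All the notions below are local.

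**Definition 2.1.** The function $f$ *grows quadratically* at $\bar x$, with constant $\alpha>0$, if $f(x)\ge f(\bar x)+\frac\alpha2|x-\bar x|^2$ for all $x$ near $\bar x$. It is *tilt stable* at $\bar x$, with constant $\kappa>0$, if for some $\delta>0$ the mapping
$$M(v)=\operatorname{argmin}\{f(x)-\langle v,x\rangle : x\in B_\delta(\bar x)\}$$
is single-valued and $\kappa$-Lipschitz near $0$, and $M(0)=\bar x$.

For $r>0$, let $P_r(f)$ be the set of pairs $(x,v)$ such that $f(x)$ is finite and
$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac r2|y-x|^2\quad\text{for all }y\in B_{1/r}(x).\tag{1}$$
These sets increase with $r$. Their union $P(f)$ is the graph of the proximal subdifferential. If $h$ is $C^2$ and $\bar x$ is a local minimizer of $f+h$, then $(\bar x,-\nabla h(\bar x))\in P(f)$.

**Definition 2.2.** A pair $(\bar x,\bar v)\in P(f)$ is *growth-determined* if, for every $C^2$ function $h$ with $\nabla h(\bar x)=-\bar v$, the function $f+h$ is tilt stable at $\bar x$ whenever it grows quadratically there.

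**Definition 2.3.** For $t\ne0$ put
$$\Delta_tf(x|v)(w)=\frac{f(x+tw)-f(x)-t\langle v,w\rangle}{t^2/2}.$$
At a pair $(\bar x,\bar v)\in P(f)$, the *second subderivative* and its *symmetrization* are
$$p(w)=\liminf_{t\downarrow0,\ w'\to w}\Delta_tf(\bar x|\bar v)(w'),\qquad m(w)=\min\{p(w),p(-w)\}.$$
The *uniform second subderivative* is $u=\inf_r u_r$, where $r$ ranges over the numbers with $(\bar x,\bar v)\in P_r(f)$, and
$$u_r(w)=\liminf_{\substack{P_r(f)\ni(x,v)\to(\bar x,\bar v)\\ 0\neq t\to0,\ w'\to w}}\Delta_tf(x|v)(w').$$
Here $(x,v)=(\bar x,\bar v)$ and $w'=w$ are allowed. We say $f$ is *twice epi-differentiable* at the pair if, for every $w$ and every sequence $t_k\downarrow0$, some sequence $w_k\to w$ satisfies $\Delta_{t_k}f(\bar x|\bar v)(w_k)\to p(w)$.

The functions $p$, $m$ and $u_r$ are lower semicontinuous, positively homogeneous of degree two, and zero at the origin. They satisfy
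$$-r|w|^2\le u_r(w)\le m(w)\le p(w).$$

The function $u$ is a variant of the strict second subderivative originating in [15]. Restricting to $P_r(f)$ makes it usable without prox-regularity. The rest of this section adapts known tools to it: the uniform growth characterization of [5], Minty's parametrization, and tests of the kind given for prox-regular functions in [2, 10].

**Lemma 2.4 (Smooth changes).**

1. If $h$ is $C^2$, passing from $f$ at $(\bar x,\bar v)$ to $f+h$ at $(\bar x,\bar v+\nabla h(\bar x))$ adds $\langle\nabla^2h(\bar x)w,w\rangle$ to each of $p,m,u$, and preserves twice epi-differentiability.
2. If $\Phi$ is a local $C^2$ diffeomorphism with $\Phi(\bar z)=\bar x$, passing from $f$ at $(\bar x,0)$ to $f\circ\Phi$ at $(\bar z,0)$ composes each of $p,m,u$ with $\nabla\Phi(\bar z)$.

*Proof.* Consider the correspondences
$$(x,v)\mapsto(x,v+\nabla h(x))\qquad\text{and}\qquad(x,v)\mapsto(z,\nabla\Phi(z)^Tv),\quad x=\Phi(z).$$
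By Taylor's theorem, near the reference pair they and their inverses carry each set $P_r$ into some set $P_{r'}$. Part 1 follows because $\Delta_th(x|\nabla h(x))(w')\to\langle\nabla^2h(\bar x)w,w\rangle$.

For part 2, put $w''=(\Phi(z+tw')-\Phi(z))/t=\nabla\Phi(z)w'+O(t)$. Then
$$\Delta_t(f\circ\Phi)(z|\nabla\Phi(z)^Tv)(w')=\Delta_tf(x|v)(w'')+O(|v|).$$
Since $v\to0$, this gives one inequality between the lower limits. Using $\Phi^{-1}$ gives the other. □

**Lemma 2.5 (Tilted minimizers).** Suppose $f$ is tilt stable at $0$ with constant $\kappa$, and let $\phi(v)=\max\{\langle v,x\rangle-f(x):x\in B_\delta(0)\}$. Then $\nabla\phi=M$ near $0$, and the following hold.

1. For all small $v$ and $y$,
$$f(y)\ge f(M(v))+\langle v,y-M(v)\rangle+\tfrac1{2\kappa}|y-M(v)|^2.$$
2. Given $\lambda>0$, every small $z$ can be written as $z=M(v)+\lambda v$ with $|v|\le|z|/\lambda$.

*Proof.* The function $\phi$ is finite and convex, and $M$ is a continuous selection of $\partial\phi$ near $0$. Hence $\nabla\phi=M$ there. For small $v$ and $e$ we obtain $\phi(v+e)\le\phi(v)+\langle M(v),e\rangle+\frac\kappa2|e|^2$. Since $f(y)\ge\langle v+e,y\rangle-\phi(v+e)$, it follows that
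$$f(y)\ge f(M(v))+\langle v+e,y-M(v)\rangle-\tfrac\kappa2|e|^2.\tag{2}$$
The choice $e=(y-M(v))/\kappa$ proves part 1.

For part 2, let $v$ minimize $\phi+\frac\lambda2|\cdot|^2-\langle z,\cdot\rangle$, so that $z-\lambda v\in\partial\phi(v)$. As $0\in\partial\phi(0)$, monotonicity gives $\langle z-\lambda v,v\rangle\ge0$. Thus $|v|\le|z|/\lambda$, and for small $z$ we have $\partial\phi(v)=\{M(v)\}$. □

**Proposition 2.6 (Two tests).** Suppose $(\bar x,0)\in P(f)$.

1. The function $f$ grows quadratically at $\bar x$ if and only if $m(w)>0$ for all $w\neq0$. The supremum of the growth constants is then $\min_{|w|=1}m(w)$.
2. The function $f$ is tilt stable at $\bar x$ if and only if $u(w)>0$ for all $w\ne0$. The infimum of the tilt constants is then $1/\inf_{|w|=1}u(w)$.

*Proof.* Part 1 follows from the definition of $p$ and compactness of the unit sphere. For part 2, take $\bar x=0$.

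Suppose $f$ is tilt stable with constant $\kappa$. Fix $r$, and let $(x,v)\in P_r(f)$ be near $(0,0)$. By Lemma 2.5 we can write $x+v/r=x'+v'/r$, with $v'$ small and $x'=M(v')$. Add the inequality $f(x)\ge f(x')+\langle v',x-x'\rangle$ to (1) at $y=x'$. This gives
$$0\ge\langle v'-v,x-x'\rangle-\tfrac r2|x-x'|^2=\tfrac r2|x-x'|^2.$$
Hence $x=x'$ and $v=v'$, so $x=M(v)$. Part 1 of Lemma 2.5 now yields $u_r(w)\ge|w|^2/\kappa$, for every $r$.

Conversely, suppose $u$ is positive away from the origin. Then so is $m$, and $f$ grows quadratically on some ball $B_\delta(0)$, with some constant $\alpha_0$. Minimizers $x$ of $f-\langle v,\cdot\rangle$ over this ball exist and satisfy $|x|\le2|v|/\alpha_0$. For small $v$, the pairs $(x,v)$ therefore lie in $P_r(f)$ with $r=2/\delta$.

Choose any $\alpha$ with $0<\alpha<\min_{|w|=1}u_r(w)$. By compactness of the sphere,
$$f(y)\ge f(x)+\langle v,y-x\rangle+\tfrac\alpha2|y-x|^2$$
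whenever $(x,v)\in P_r(f)$ and $x,v,y$ are small. Apply this to minimizers $x,x'$ for small tilts $v,v'$, and add the two inequalities. We obtain $\alpha|x-x'|^2\le\langle v-v',x-x'\rangle$, so $f$ is tilt stable with constant $1/\alpha$. The two directions together give the formula for the constants. □

In particular, tilt stability always implies quadratic growth.

## 3 The structure of growth-determined pairs

Fix $(\bar x,\bar v)\in P(f)$. Let $\mathcal A$ be the set of symmetric matrices $A$ such that $\langle Az,z\rangle<m(z)$ for all $z\ne0$. This set is open, because $m$ is lower semicontinuous on the unit sphere. By Lemma 2.4 and Proposition 2.6, $A\in\mathcal A$ exactly when the function
$$x\mapsto f(x)-\langle\bar v,x\rangle-\tfrac12\langle A(x-\bar x),x-\bar x\rangle\tag{3}$$
grows quadratically at $\bar x$.

**Lemma 3.1.** For every $w$, we have $m(w)=\sup_{A\in\mathcal A}\langle Aw,w\rangle$.

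*Proof.* Take a unit vector $w$ and a real number $\mu<m(w)$. It suffices to show that $\mu I-j(I-ww^T)\in\mathcal A$ for some positive integer $j$. Otherwise there are unit vectors $z_j$ with
$$m(z_j)+j\operatorname{dist}^2(z_j,\mathbb Rw)\le\mu.$$
Since $m$ is bounded below on the sphere, a subsequence tends to $w$ or to $-w$. As $m$ is even and lower semicontinuous, we get $m(w)\le\mu$, a contradiction. □

**Theorem 3.2 (Exact criterion).** A pair $(\bar x,\bar v)\in P(f)$ is growth-determined if and only if
$$u(w)=\min\{p(w),p(-w)\}\quad\text{for all }w.$$

*Proof.* If $u=m$, the same equality holds for every $f+h$ by Lemma 2.4, so the two tests of Proposition 2.6 coincide. Conversely, suppose the pair is growth-determined. For each $A\in\mathcal A$ the function (3) is tilt stable, so $u(w)\ge\langle Aw,w\rangle$. Lemma 3.1 gives $u\ge m$, and $u\le m$ always holds. □

Strict twice epi-differentiability requires the quotients $\Delta_tf(x|v)$ to epi-converge to $p$ as $t\downarrow0$, even when the base pair varies. It implies $u=m$, so the criterion contains the equivalence proved in [6].

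The criterion places strong restrictions on $p$. To derive them we need the following fact.

**Lemma 3.3 (Convexity of the second subderivative).** If $f$ is tilt stable at $\bar x$ and twice epi-differentiable at $(\bar x,0)$, then $p$ is convex.

*Proof.* Take $\bar x=0$ and $f(0)=0$. Since $p$ is nonnegative and lower semicontinuous, it suffices to prove midpoint convexity. Let $z$ be the midpoint of $z^+,z^-\in\operatorname{dom}p$. Choose $t_k\downarrow0$ and $z_k^\pm\to z^\pm$ with $2f(t_kz_k^\pm)/t_k^2\to p(z^\pm)$.

Fix $\lambda>0$, and use Lemma 2.5 to write $t_kz=M(v_k)+\lambda v_k$. The points $y_k=M(v_k)/t_k$ have norm at most $2|z|$, so along a subsequence they converge to some $y_\lambda$. Since $v_k=t_k(z-y_k)/\lambda$, minimality gives
$$f(t_kz_k^\pm)\ge f(t_ky_k)+\frac{t_k^2}\lambda\langle z-y_k,z_k^\pm-y_k\rangle.$$
Averaging, multiplying by $2/t_k^2$ and passing to the limit, we get
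$$\tfrac12\big(p(z^+)+p(z^-)\big)\ge p(y_\lambda)+\tfrac2\lambda|z-y_\lambda|^2.$$
Thus $y_\lambda\to z$ as $\lambda\downarrow0$. By lower semicontinuity, the left side is at least $p(z)$. □

A *generalized quadratic form* is a function that equals a quadratic form on a subspace and $+\infty$ elsewhere. We use the convention $\infty\cdot0=0$.

**Theorem 3.4 (At most one one-sided square).** Suppose $f$ is twice epi-differentiable at $(\bar x,\bar v)\in P(f)$. The pair is growth-determined if and only if $u$ is a generalized quadratic form and
$$p(w)=u(w)+\beta\langle a,w\rangle_+^2\quad\text{for all }w,\tag{4}$$
for some $a\in\operatorname{dom}u$ and $\beta\in[0,+\infty]$.

*Proof.* If $u$ is a generalized quadratic form and (4) holds, then $m=u$, and Theorem 3.2 applies.

Conversely, suppose the pair is growth-determined, so that $u=m$. Lemma 3.3, applied to (3), shows that $p-\langle A\cdot,\cdot\rangle$ is convex for every $A\in\mathcal A$. Hence $p(z+w)+p(z-w)\ge2p(z)+2\langle Aw,w\rangle$. Taking the supremum over $A$ gives
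$$p(z+w)+p(z-w)\ge2p(z)+2m(w).\tag{5}$$

Apply (5) to the four pairs $(z,w)$, $(-z,w)$, $(w,z)$ and $(-w,z)$. The left sides run through all four sums $p(\pm(z+w))+p(\pm(z-w))$, and each right side is at least $2m(z)+2m(w)$. Therefore
$$m(z+w)+m(z-w)\ge2m(z)+2m(w).$$
Replacing $(z,w)$ by $(z+w,z-w)$ and using homogeneity gives the reverse inequality. So $m$ satisfies the parallelogram law, and $L=\operatorname{dom}m$ is a subspace.

We now follow Jordan and von Neumann [9]. After adding a multiple of $|\cdot|^2$ to $p$ and $m$, we may assume $m\ge0$. On $L$, the parallelogram law makes $b(z,w)=\frac14(m(z+w)-m(z-w))$ symmetric and additive in each variable, with $b(w,w)=m(w)$. Moreover $|b(z,w)|\le\frac12(m(z)+m(w))$. The additive function $t\mapsto b(tz,w)$ is therefore locally bounded, hence linear. Thus $m$ is a quadratic form on $L$.

Off $L$ we have $p=+\infty$. On $L$, the function $\chi=p-m$ is nonnegative, lower semicontinuous and positively homogeneous of degree two. Subtracting the parallelogram law from (5) shows that it is convex. Its zero set $Z$ is thus a closed convex cone, and $Z\cup(-Z)=L$ by the definition of $m$.

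If $Z=L$, take $\beta=0$. Otherwise $Z$ lies in a half-space $\{w\in L:\langle a,w\rangle\le0\}$, with $a\in L$ a unit vector. It equals that half-space because $Z\cup(-Z)=L$. A closed convex function that vanishes on a subspace is invariant under translation along it. Hence $\chi(w)=\chi(\langle a,w\rangle a)$, which is (4) with $\beta=\chi(a)$. □

Twice epi-differentiability cannot be omitted from this theorem.

**Example 3.5.** Near the origin of $\mathbb R^2$, let
$$f(x)=\tfrac12\big(x_1^2\cos^2\rho+x_2^2\sin^2\rho\big),\qquad\rho=\log\log(1/|x|),$$
with $f(0)=0$. Then $\nabla^2f(x)=\operatorname{diag}(\cos^2\rho,\sin^2\rho)+o(1)$ as $x\to0$. At $(0,0)$ we obtain $u(w)=p(w)=\min\{w_1^2,w_2^2\}$. The pair is growth-determined, but $u$ is not quadratic.

## 4 Partial smoothness with and without nondegeneracy

We first verify the criterion in the setting of Lewis and Zhang. Suppose $f$ is $C^2$-partly smooth at $\bar x$ relative to a manifold $\mathcal M$ [12, Def. 3.2], and prox-regular there for $0\in\operatorname{ri}\partial f(\bar x)$. Let $g$ be a $C^2$ function agreeing with $f$ on $\mathcal M$ near $\bar x$. We use two facts from [12, Prop. 4.3 and Thm. 4.10].

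- For $x\in\mathcal M$ near $\bar x$ and $v$ near $0$, we have $v\in\partial f(x)$ if and only if $v\in\nabla g(x)+N_{\mathcal M}(x)$.
- If $x_k\to\bar x$, $f(x_k)\to f(\bar x)$ and $\operatorname{dist}(0,\partial f(x_k))\to0$, then $x_k\in\mathcal M$ eventually.

By adding to $g$ a linear combination of local equations for $\mathcal M$, we arrange that $\nabla g(\bar x)=0$.

**Proposition 4.1 (Nondegenerate case).** Under these assumptions, at the pair $(\bar x,0)$ we have
$$u(w)=m(w)=\langle\nabla^2g(\bar x)w,w\rangle+\delta_{T_{\mathcal M}(\bar x)}(w).$$

*Proof.* Curves in $\mathcal M$ show that $m$ is at most the right side. It remains to bound $u$ from below.

Fix a small $\epsilon>0$. For $y\notin\mathcal M$ near $\bar x$, let $y'$ be a nearest point of $\mathcal M$. By the first fact, $\nabla g(y')+2\epsilon(y-y')/|y-y'|$ is a subgradient at $y'$. Prox-regularity and Taylor's theorem then give
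$$f(y)\ge g(y)+\epsilon\operatorname{dist}(y,\mathcal M)\quad\text{for all }y\text{ near }\bar x.$$

Now let $(x,v)\to(\bar x,0)$ in $P_r(f)$. Inequality (1) at $y=\bar x$ and lower semicontinuity show that $f(x)\to f(\bar x)$. So eventually $x\in\mathcal M$, and $\nu=v-\nabla g(x)$ lies in $N_{\mathcal M}(x)$ and tends to $0$. Since $\mathcal M$ is $C^2$,
$$\langle\nu,y-x\rangle\le|\nu|\big(\operatorname{dist}(y,\mathcal M)+O(|y-x|^2)\big).$$
Consequently
$$\Delta_tf(x|v)(w')\ge\Delta_tg(x|\nabla g(x))(w')+\frac{2(\epsilon-|\nu|)}{t^2}\operatorname{dist}(x+tw',\mathcal M)-O(|\nu|).$$
The first term on the right tends to $\langle\nabla^2g(\bar x)w,w\rangle$, and the second is eventually nonnegative. If $w\notin T_{\mathcal M}(\bar x)$, the distance is at least a positive multiple of $|t|$, so the second term tends to $+\infty$. □

The function $f+\delta_{\mathcal M}$ satisfies the same assumptions with the same $g$. Proposition 2.6, applied to both functions, therefore recovers the equivalence of all four properties in [12, Thm. 6.3].

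To study degenerate points, consider functions that near $\bar x$ have the form
$$f(x)=g(x)+\sigma_C(F(x)).\tag{6}$$
Here $g$ and $F:\mathbb R^n\to\mathbb R^k$ are $C^2$, $F(\bar x)=0$, the derivative $\nabla F(\bar x)$ is onto, and $\sigma_C$ is the support function of a closed convex set $C\subset\mathbb R^k$ with nonempty interior.

These are the decomposable functions of Shapiro [18], under a transversality condition. They are prox-regular, and partly smooth relative to $F^{-1}(0)$. Each subgradient at $\bar x$ has the form
$$\bar v=\nabla g(\bar x)+\nabla F(\bar x)^T\bar y$$
for a unique *multiplier* $\bar y\in C$. Nondegeneracy means $\bar y\in\operatorname{int}C$.

**Theorem 4.2 (How far nondegeneracy can be relaxed).** For $f$ of the form (6), the pair $(\bar x,\bar v)$ is growth-determined if and only if either $\bar y\in\operatorname{int}C$, or $\bar y$ is a boundary point near which the boundary of $C$ is a $C^{1,1}$ hypersurface.

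*Proof.* Write $f=(g+\langle\bar y,F\rangle)+\sigma_{C-\bar y}\circ F$, and complete $F$ to a system of local coordinates. Variables on which a function does not depend have no effect on the equality $u=m$. By Lemma 2.4 and Theorem 3.2, we may thus assume that $\bar y=0$ and $f=\sigma_C$ on $\mathbb R^k$, at the pair $(0,0)$.

For $t>0$ we have $\Delta_tf(0|0)=2\sigma_C/t$. Hence $f$ is twice epi-differentiable, with $p=\delta_N$, where $N=\{\sigma_C=0\}=N_C(0)$. The cone $N$ contains no line, because $C$ has interior. If the pair is growth-determined, (4) shows that $N$ is a subspace or a half-space within a subspace. So $N$ must be $\{0\}$ or a ray. The geometric condition in the theorem also implies this, so only these two cases need attention.

If $N=\{0\}$, then $0\in\operatorname{int}C$ and $M(v)=0$ for small $v$. Proposition 2.6 gives $u=+\infty$ away from the origin, so $u=m$.

If $N$ is a ray, choose orthonormal coordinates $v=(v',v_k)$ with $N=\mathbb R_+e_k$. Near the origin, $C$ is then described by
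$$\gamma(v):=v_k+\eta(v')\le0,$$
where $\eta$ is finite and convex near $0$, and $\eta\ge0=\eta(0)$. The convex function $\tilde f(z)=\sigma_C(z)+\frac12z_k^2$ grows quadratically at $0$, by Proposition 2.6. Near $0$ its conjugate is
$$\phi(v)=\min\{\tfrac12s^2:v-se_k\in C\}=\tfrac12\gamma(v)_+^2.$$

Suppose the pair is growth-determined. Then $\tilde f$ is tilt stable. By convexity, its minimizers under small tilts are global, so Lemma 2.5 shows that $\phi$ is $C^{1,1}$ near $0$. For a small fixed $s>0$ we have $\eta(v')=\sqrt{2\phi(v',s)}-s$ near $v'=0$, and $\phi(0,s)>0$. Hence $\eta$ is $C^{1,1}$ near $0$.

Conversely, suppose $\eta$ is $C^{1,1}$ near $0$. Then $\phi$ is $C^1$ there, and $\nabla_{v'}\phi=\gamma_+\nabla\eta$ is a product of two Lipschitz functions that vanish at the origin. Given $\epsilon>0$, this product is $\epsilon$-Lipschitz on some neighborhood of $0$. Thus
$$\phi(v+e)\le\phi(v)+\langle\nabla\phi(v),e\rangle+\tfrac\epsilon2|e|^2$$
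for small $v$ and small $e=(e',0)$.

The pairs in $P(\tilde f)$ near $(0,0)$ are the pairs $(z,v)$ with $z=\nabla\phi(v)$. Arguing as for (2), with $e'=(y'-z')/\epsilon$, we get
$$\tilde f(y)\ge\tilde f(z)+\langle v,y-z\rangle+\tfrac1{2\epsilon}|y'-z'|^2$$
for all sufficiently small $v$ and $y$. Since $\epsilon$ is arbitrary, the uniform second subderivative of $\tilde f$, and hence that of $f$, is $+\infty$ off the line $\mathbb Re_k$. On that line, convexity of $f$ gives $u\ge0=m$. Hence $u=m$. □

When $C$ is an orthant or a semidefinite cone, the theorem permits strict complementarity to fail by one index or by one unit of rank, and no more. This agrees with the familiar comparison between the ordinary and strong second-order conditions (cf. [19]). For general $C$, a unique normal direction is not enough.

**Example 4.3.** Let $f=\|\cdot\|_s$ on $\mathbb R^2$, with $1<s<\infty$, and consider the degenerate pair $(0,e_1)$. Near $e_1$ the boundary of $C$ is the curve $v_1=(1-|v_2|^{s'})^{1/s'}$, where $1/s+1/s'=1$. The pair is therefore growth-determined exactly when $s\le2$. Yet $p=\delta_{\mathbb R_+e_1}$ for every $s$. So no condition on $p$ alone characterizes the property. Since $p$ is not a generalized quadratic form, the cases $s\le2$ lie outside the settings of [12, 6].

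## 5 Semi-algebraic and definable functions

In this section, "definable" refers to a fixed o-minimal structure on the real field. Semi-algebraic sets are the basic example. We use the following standard facts [3].

- Sets described by first-order formulas in definable data are definable.
- Given a definable function on $\mathbb R^n$ and a definable set, there is a finite partition of $\mathbb R^n$ into definable $C^2$ cells, compatible with the set, on each of which the function is $C^2$.
- For a nonempty definable set $S$, the frontier $\operatorname{cl}S\setminus S$ has dimension less than $\dim S$.
- If the fibers of a definable surjection all have dimension $j$, its domain has dimension $j$ more than its image.

Dimension agrees with Hausdorff dimension, and a negative bound on dimension means that the set is empty.

The key step concerns convex functions. A quadratic bound at each point of a hypersurface forces a Lipschitz gradient on a full neighborhood of some point of it.

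**Proposition 5.1 (Quadratic bounds along a hypersurface).** Let $\phi:\mathbb R^n\to\mathbb R$ be convex and definable, let $Y$ be definable with $\dim Y\ge n-1$, and let $c>0$. Suppose that for each $y\in Y$ there is a vector $x_y$ with
$$0\le\phi(y+e)-\phi(y)-\langle x_y,e\rangle\le c|e|^2\quad\text{for all }e.\tag{7}$$
Then $\phi$ is $C^{1,1}$ on a neighborhood of some point of $Y$.

*Proof.* Take a cell decomposition for $\phi$ and $Y$. If $Y$ contains an open cell, we are done. Otherwise it contains a cell $S$ of dimension $n-1$. The frontiers of the other non-open cells have dimension at most $n-2$, so some point of $S$ lies in none of their closures.

Near that point, after permuting coordinates, $S$ is the graph $y_n=\omega(y')$ of a Lipschitz function, and $\phi$ is $C^2$ off $S$. We work in a small definable neighborhood of the point, and write $U_+$ and $U_-$ for its parts above and below $S$. On these sets the function $\tau=\operatorname{trace}\nabla^2\phi$ is nonnegative, continuous and definable.

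We first find a point at which $\tau$ has one-sided limits. For $y\in S$, let $K_\pm(y)\subset[0,1]$ be the set of cluster values of $\tau/(1+\tau)$ at $y$ from within $U_\pm$. The point $y$ has arbitrarily small neighborhoods that meet $U_\pm$ in connected sets. So $K_\pm(y)$ is a nested intersection of compact intervals, and hence a nonempty interval.

The definable set $\{(y,s):y\in S,\ s\in K_\pm(y)\}$ lies in the frontier of the graph of $\tau/(1+\tau)$ over $U_\pm$. Its dimension is therefore at most $n-1$. It follows that both intervals are singletons for all $y\in S$ outside a set of dimension at most $n-2$. Fix such a point $y$. From each side, $\tau$ has a limit in $[0,+\infty]$ at $y$.

Next we show that both limits are finite. Since $\omega$ is Lipschitz, there is $b\in(0,1)$ such that the ball $D_t=B_{bt}(y\pm te_n)$ lies in $U_\pm$ for all small $t>0$. By (7), the function $\psi=\phi-\phi(y)-\langle x_y,\cdot-y\rangle$ takes values in $[0,4ct^2]$ on $D_t$. If $\tau\ge K$ on $D_t$, then
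$$\psi-\frac K{2n}|\cdot-(y\pm te_n)|^2$$
is subharmonic there. Comparing its value at the center with its maximum on the boundary gives $0\le4ct^2-Kb^2t^2/(2n)$. Thus both limits are at most $8nc/b^2$.

It follows that the positive semidefinite matrix $\nabla^2\phi$ has norm at most some $\Lambda$ on $V\setminus S$, for an open ball $V$ around $y$. By (7), $\phi$ is also differentiable on $S$. Being convex, it is $C^1$ on $V$.

Finally, take a segment in $V$ and translate it by small multiples of $e_n$. The parameter sets on which different translates meet $S$ are disjoint definable subsets of an interval. All but countably many therefore have empty interior, and so are finite. Along those translates $\nabla\phi$ is $\Lambda$-Lipschitz. By continuity, the same holds along the original segment. □

Let $E(f)$ denote the set of pairs in $P(f)$ that are not growth-determined.

**Theorem 5.2 (Codimension two).** If $f:\mathbb R^n\to(-\infty,+\infty]$ is lower semicontinuous and definable, then $E(f)$ is definable and
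$$\dim E(f)\le n-2.$$
At every other pair in $P(f)$, the function $u=m$ is a generalized quadratic form and (4) holds.

*Proof.* By Theorem 3.2, a pair $(x,v)\in P(f)$ belongs to $E(f)$ exactly when $u(w)<m(w)$ for some $w$. This is a first-order condition, so $E(f)$ is definable.

Consider such a pair. By Lemma 3.1 and the openness of $\mathcal A$, there is a matrix $A\in\mathcal A$ with rational entries such that
$$u(w)<\langle Aw,w\rangle\quad\text{for some }w.\tag{8}$$
Put $f_A=f-\frac12\langle A\cdot,\cdot\rangle$ and $y=v-Ax$. Then $f_A-\langle y,\cdot\rangle$ grows quadratically at $x$. So there are a closed ball $B$ with rational center and radius, and a positive integer $j$, such that
$$x\in\operatorname{int}B,\qquad f_A(z)\ge f_A(x)+\langle y,z-x\rangle+\tfrac1{4j}|z-x|^2\quad\text{for all }z\in B.\tag{9}$$

For fixed $A,B,j$, let $E'$ be the definable set of pairs in $P(f)$ that satisfy (8) and (9). Countably many such sets cover $E(f)$, so it suffices to prove $\dim E'\le n-2$.

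Suppose instead that $\dim E'\ge n-1$. By (9), $x$ is the unique minimizer of $f_A-\langle y,\cdot\rangle$ over $B$. Hence the map $(x,v)\mapsto y$ is injective on $E'$, and its image $Y$ has dimension at least $n-1$. The function
$$\phi(y')=\max_{z\in B}\{\langle y',z\rangle-f_A(z)\}$$
is finite, convex and definable. By (9), it satisfies (7) with $x_y=x$ and $c=j$.

Proposition 5.1 now provides a pair in $E'$ such that $\phi$ is $C^{1,1}$ near the corresponding $y$. For $y'$ near $y$, minimizers of $f_A-\langle y',\cdot\rangle$ over $B$ exist and belong to $\partial\phi(y')=\{\nabla\phi(y')\}$. Since $\nabla\phi(y)=x\in\operatorname{int}B$, the function $f_A-\langle y,\cdot\rangle$ is tilt stable at $x$. By Lemma 2.4 and Proposition 2.6, this contradicts (8).

For the last assertion, we note that $f$ is twice epi-differentiable at every pair in $P(f)$ (cf. [14] for the prox-regular case). Indeed, the distance from any fixed point to $\operatorname{epi}\Delta_tf(x|v)$ is a bounded definable function of $t$, so it converges as $t\downarrow0$. The epigraphs therefore converge [17, Cor. 4.7]. Now apply Theorem 3.4. □

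Neither nondegeneracy nor prox-regularity obeys this dimension bound.

**Example 5.3.** For $f(x)=|x_1|$ on $\mathbb R^n$, the degenerate pairs $(x,\pm e_1)$ with $x_1=0$ form a set of dimension $n-1$.

On $\mathbb R^2$, consider
$$f(x)=x_1^2+\min\{|x_2|,\ x_1^2+|x_2-3x_1^2|\}.$$
Since $f(x)\ge x_1^2+|x_2|/3$, each vector $(0,b)$ with $|b|<1/3$ is a proximal subgradient at $0$. For $t\neq0$, the vector $(4t-6bt,b)$ is a subgradient at $(t,3t^2)$. Testing it against the point $(t,0)$, prox-regularity would require $t^2\ge(2-3b)t^2-O(t^4)$, which is false. So prox-regularity fails on a one-dimensional set of pairs, whereas $E(f)$ is finite.

## 6 Stability and quadratic growth

We can now state the extension of [12, Thm. 6.3]. Its first case is the setting of that theorem.

**Theorem 6.1 (Growth and tilt stability).** Let $f$ be lower semicontinuous and $h$ be $C^2$. Suppose $(\bar x,\bar v)\in P(f)$, where $\bar v=-\nabla h(\bar x)$, and assume one of the following.

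1. The function $f$ is $C^2$-partly smooth at $\bar x$, and prox-regular there for $\bar v\in\operatorname{ri}\partial f(\bar x)$.
2. The function $f$ has the form (6), and the multiplier is either interior to $C$ or a boundary point near which the boundary is $C^{1,1}$.
3. The function $f$ is definable, and $(\bar x,\bar v)$ lies outside the set $E(f)$, which has dimension at most $n-2$ and does not depend on $h$.

Then the function $m$ associated with $f$ at $(\bar x,\bar v)$ is a generalized quadratic form, and the following are equivalent:

(a) $f+h$ is tilt stable at $\bar x$;

(b) $f+h$ grows quadratically at $\bar x$;

(c) the form $m(w)+\langle\nabla^2h(\bar x)w,w\rangle$ is positive definite on the subspace $\operatorname{dom}m$.

When they hold, the infimum of the tilt constants is the reciprocal of the supremum of the growth constants.

*Proof.* In each case $u=m$ is a generalized quadratic form. In case 1 this is Proposition 4.1, applied to $f-\langle\bar v,\cdot\rangle$. In case 3 it is Theorem 5.2. In case 2, the proof of Theorem 4.2 gives
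$$u(w)=m(w)=\big\langle\nabla^2(g+\langle\bar y,F\rangle)(\bar x)w,w\big\rangle+\delta_{\operatorname{span}N_C(\bar y)}(\nabla F(\bar x)w).$$
Lemma 2.4 and Proposition 2.6 complete the proof. □

If $f$ is also prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$, then by [16, Thm. 1.3] these properties are equivalent to positive definiteness of the generalized Hessian $\partial^2(f+h)(\bar x|0)$.

Because $E(f)$ does not depend on $h$, the smooth term in the next result need not be definable.

**Corollary 6.2 (Families of problems).** Let $f:\mathbb R^n\times\mathbb R^d\to(-\infty,+\infty]$ be definable and lower semicontinuous in its first variable. Let $h:\mathbb R^n\times\mathbb R^d\to\mathbb R$ be $C^2$. For all $(\theta,v)$ outside a set of Hausdorff dimension at most $n+d-2$, the function
$$f(\cdot,\theta)+h(\cdot,\theta)-\langle v,\cdot\rangle$$
is tilt stable at every point where it grows quadratically. If $d=1$, then for almost every $v$ this conclusion holds for all $\theta$ simultaneously.

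*Proof.* By Theorem 3.2, the set $\{(\theta,x,y):(x,y)\in E(f(\cdot,\theta))\}$ is definable. By Theorem 5.2, its dimension is at most $n+d-2$. Every exceptional pair $(\theta,v)$ lies in its image under the locally Lipschitz map
$$(\theta,x,y)\mapsto(\theta,\ y+\nabla_xh(x,\theta)).$$
Such maps do not increase Hausdorff dimension. If $d=1$, the projection of this image onto the $v$ variable has dimension at most $n-1$, and so has measure zero. □

Nondegeneracy cannot be arranged along a whole path in this way. For every $v$, the minimizer of $|x|+\frac12(x-\theta)^2-vx$ is degenerate at $\theta=\pm1-v$.

Two final examples show that the dimension bound is optimal and that definability cannot be dropped.

**Example 6.3 (Codimension two is attained).** For $n\ge2$, let $f(x)=|x|^2+4x_1x_2$ when $x_1,x_2\ge0$, and $f(x)=+\infty$ otherwise. If $v_1=v_2=0$, then $f-\langle v,\cdot\rangle$ grows quadratically at $v/2$. Changing $(v_1,v_2)$ to $(s,s)$, with $s>0$, produces two minimizers, whose first two coordinates are $(s/2,0)$ and $(0,s/2)$. Hence $\dim E(f)=n-2$. After adding $\theta_1x_1+\theta_2x_2$, every tilt has an exceptional parameter. So the last assertion of Corollary 6.2 fails for $d=2$.

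**Example 6.4 (A convex function that is not definable).** Let $K\subset\mathbb R$ be compact, nowhere dense and of positive measure. Let $f'(x)$ be the measure of $K\cap(-\infty,x]$. At each density point $x$ of $K$, the tilted function $z\mapsto f(z)-f'(x)z$ grows quadratically. It is not tilt stable there, because $f$ is affine on intervals arbitrarily close to $x$. The Lipschitz function $f'$ maps the remaining points to a null set, so the exceptional tilts have positive measure.

## References

[1] J. Bolte, A. Daniilidis, and A. S. Lewis, *Generic optimality conditions for semialgebraic convex programs*, Math. Oper. Res., 36 (2011), pp. 55–70.

[2] C. Ding, E. Sarabi, and S. Wang, *Characterizations of tilt-stable local minimizers of a class of matrix optimization problems*, arXiv:2503.03217, 2025.

[3] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

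[4] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[5] D. Drusvyatskiy and A. S. Lewis, *Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential*, SIAM J. Optim., 23 (2013), pp. 256–267.

[6] N. T. V. Hang and E. Sarabi, *Smoothness of subgradient mappings and its applications in parametric optimization*, arXiv:2311.06026, 2023.

[7] N. T. V. Hang and E. Sarabi, *A fresh look into variational analysis of $\mathcal C^2$-partly smooth functions*, arXiv:2411.00655, 2024.

[8] H. Th. Jongen, P. Jonker, and F. Twilt, *Critical sets in parametric optimization*, Math. Program., 34 (1986), pp. 333–353.

[9] P. Jordan and J. von Neumann, *On inner products in linear, metric spaces*, Ann. of Math., 36 (1935), pp. 719–723.

[10] P. D. Khanh, B. S. Mordukhovich, V. T. Phat, and L. D. Viet, *Characterizations of variational convexity and tilt stability via quadratic bundles*, arXiv:2501.04629, 2025.

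[11] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., 13 (2003), pp. 702–725.

[12] A. S. Lewis and S. Zhang, *Partial smoothness, tilt stability, and generalized Hessians*, SIAM J. Optim., 23 (2013), pp. 74–94.

[13] W. Ouyang and A. Milzarek, *Variational properties of decomposable functions. Part II: Strong second-order theory*, arXiv:2311.07276, 2023.

[14] W. Ouyang and A. Milzarek, *From metric to strong metric regularity: A second subderivative criterion for definable prox-regular subdifferentials*, arXiv:2611.17164, 2026.

[15] R. A. Poliquin and R. T. Rockafellar, *Generalized Hessian properties of regularized nonsmooth functions*, SIAM J. Optim., 6 (1996), pp. 1121–1137.

[16] R. A. Poliquin and R. T. Rockafellar, *Tilt stability of a local minimum*, SIAM J. Optim., 8 (1998), pp. 287–299.

[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

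[18] A. Shapiro, *On a class of nonsmooth composite functions*, Math. Oper. Res., 28 (2003), pp. 677–692.

[19] D. Sun, *The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications*, Math. Oper. Res., 31 (2006), pp. 761–776.
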